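# The Asymptotically Optimal Approximation Ratio of Reweighted Least Squares for Nonlinear $\ell_p$-Residual Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $1\le p<2$. We ask how well the minimal $\ell_p$-residual of $m$ nonlinear equations can be approximated by solving $N$ weighted least squares problems to global optimality, with arbitrary positive weights. As $\min(m,N)\to\infty$, the best worst-case ratio of a randomized scheme is $(1+o(1))K$, where
$$K=\big(1-N^{-1/m}\big)^{\frac12-\frac1p}\Big(1+\big(\tfrac2p-1\big)N^{-1/m}\Big)^{-\frac12}.$$
For $\ln N=o(m)$ this is asymptotic to $\sqrt{p/2}\,(m/\ln N)^{1/p-1/2}$. Independent random weights drawn in advance attain the bound, so adapting the weights to earlier residuals gains nothing to leading order. The lower bound also allows $e^{cm}$ proximal steps and derivative evaluations, for a small $c>0$. When $K$ is bounded away from $1$, it holds for smooth maps that satisfy Sigl's boundedness and coercivity condition at the minimizer, with distortion close to $(K+1)/(K-1)$. Finally, we show that the hypotheses of Sigl's convergence theorem do not force her algorithm to reach the global minimizer of the smoothed residual.

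## 1 Introduction

### 1.1 Reweighting for nonlinear models

Given $A:\mathbb R^k\to\mathbb R^m$, data $y\in\mathbb R^m$ and $1\le p<2$, consider the problem
$$\min_{x\in\mathbb R^k}\|A(x)-y\|_p.\tag{1}$$
Iteratively reweighted least squares (IRLS) replaces it by a sequence of problems
$$\min_{x\in\mathbb R^k}\sum_{i=1}^m w_i\,(A_i(x)-y_i)^2,\tag{2}$$
whose weights are computed from earlier residuals.

For linear $A$ this reduction is very effective. Daubechies, DeVore, Fornasier and Güntürk [7] analyzed it for sparse recovery. Peng, Kümmerle and Vidal [16] proved global linear convergence for robust regression under a range space property. Polynomially many weighted quadratic problems suffice to approximate (1) within any fixed factor larger than one [1, 9].

Sigl [18] extended the method to nonlinear maps under the name NR-IRLS. Her analysis takes the solutions of (2) to be global minimizers. It assumes a boundedness and coercivity condition (BCC) and uniform convexity conditions, and she also treats a variant with a proximal term. Later work proves convergence of IRLS variants in nonconvex estimation [17]. Certifiably global solvers for (2) are now used inside reweighting loops in robotics [21, 22].

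It is therefore natural to ask how much of the global optimality in (2) can be transferred to (1). One solve with equal weights approximates (1) within the factor $m^{1/p-1/2}$. At the other extreme, a fine grid of weights, of size at least exponential in $m$, gives a factor close to one, as in multiobjective optimization [8]. We know of no earlier determination of the trade-off between these extremes.

### 1.2 Contribution

Put
$$K_p(m,N)=\big(1-N^{-1/m}\big)^{\frac12-\frac1p}\Big(1+\big(\tfrac2p-1\big)N^{-1/m}\Big)^{-\frac12}.\tag{3}$$
For fixed $p$ and $\min(m,N)\to\infty$ we prove two matching bounds.

* **Upper bound (Theorem 3.3).** For every continuous coercive map, $N$ exact solves with independent random weights achieve the ratio $(1+o(1))K_p(m,N)$ with probability tending to one. The weights follow a tilted stable law. For $p=1$ they are $w_i=g_i^{-2}$ with standard Gaussian $g_i$.
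* **Lower bound (Theorem 4.5).** No adaptive randomized choice of weights does asymptotically better, even with $e^{cm}$ proximal steps and evaluations. When $K=K_p(m,N)$ is bounded away from $1$, the hard maps are smooth, have $k$ proportional to $m$, and satisfy the BCC with distortion arbitrarily close to $(K+1)/(K-1)$.

In particular,
$$K_1(m,N)=\frac1{\sqrt{1-N^{-2/m}}},\qquad K_p(m,N)\sim\sqrt{\frac p2}\,\Big(\frac m{\ln N}\Big)^{\frac1p-\frac12}\quad\text{if }\ln N=o(m).$$
For example, a factor $2$ for $p=1$ costs $(4/3)^{m/2+o(m)}$ solves. Polynomially many solves improve on the first one only by a power of $\log m$, even when the BCC constants are arbitrarily close to one. NR-IRLS itself may make no progress at all after its first step (Proposition 5.1).

Several ideas come from elsewhere. The closest lower bounds concern radii of convex bodies [3, 5] and nonlinear optimization with a linear optimization oracle [14]. Hiding a minimizer in a random direction is standard in oracle complexity [15]. The link between stable laws and $\ell_p$-norms is classical [13, 20].

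Our probabilistic estimates amount to a covering problem on the simplex in Rényi divergence of order $2/p$. Coverings in Kullback–Leibler divergence are studied in [6, 19]. The arguments follow the pattern of rate-distortion theory [4], recently also used for covering functionals of $\ell_p$-balls [23]. The new ingredients are an explicit pair of extremal distributions, one for weights and one for residuals, and smooth maps that realize the resulting obstruction.

### 1.3 Outline

Section 2 defines reweighting schemes and the random-weight algorithm. Section 3 analyzes this algorithm, and Section 4 proves the lower bound. Section 5 gives two examples for NR-IRLS. The four classical facts that we use, (F1)–(F4), are stated in the Appendix.

## 2 Nonlinear Residual Minimization by Reweighting Schemes

Throughout, $p\in[1,2)$ is fixed and
$$s=\frac p2,\qquad \gamma=\frac p{2-p}\ge1,\qquad\text{so that}\qquad \gamma+1=\frac\gamma s=\frac1{1-s}.$$
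We write $|\cdot|$ for the Euclidean norm and $\|r\|_{(w)}^2=\sum_iw_ir_i^2$ for $w\in(0,\infty)^m$. Constants called $C$ may change from line to line.

### 2.1 Problem Setting

An *instance* is a pair $(A,y)$ with $A$ continuous and $|A(x)|\to\infty$ as $|x|\to\infty$. Its residual is $r(x)=A(x)-y$, and $x^*$ denotes a minimizer of (1).

**Definition 2.1 (Reweighting scheme).** A reweighting scheme knows $k,m,p,y$ and accesses $A$ in two ways.

* A *solve* specifies $w\in(0,\infty)^m$, $\omega\ge0$ and $z\in\mathbb R^k$. It returns all global minimizers of $\|r(x)\|_{(w)}^2+\omega|x-z|^2$, together with the values of $A$ and of all its existing derivatives there. The solve is *proximal* if $\omega>0$. Otherwise we take $z=0$.
* An *evaluation* returns these values at a point of the scheme's choice.

The scheme may be adaptive and randomized, and its computation is unrestricted. It outputs a point $\hat x\in\mathbb R^k$.

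NR-IRLS is such a scheme. It starts from $w^0=(1,\dots,1)$ and $\epsilon_0=1$, and lets $x^{n+1}$ minimize $\|r(x)\|_{(w^n)}$. With $r_i=r_i(x^{n+1})$ and a small fixed $\tilde\epsilon>0$, it then sets
$$\epsilon_{n+1}=\min\big\{\max(\min_i|r_i|,\tilde\epsilon),\ \epsilon_n,\ \max_i|r_i|\big\},\qquad w_i^{n+1}=(r_i^2+\epsilon_{n+1}^2)^{(p-2)/2}.$$
The convexified variant uses proximal solves centered at the current iterate.

**Definition 2.2 (Conditions from [18]).** The *BCC* holds on a set, with constants $\alpha,\beta>0$, if every $x$ in the set satisfies
$$\alpha|x-x^*|\le\|A(x)-A(x^*)\|_p\le\beta|x-x^*|.$$
We call $\beta/\alpha$ the *distortion*. *USCC-1* requires a constant $C>0$ such that, for all $n$,
$$\|r(x^n)\|^2_{(w^n)}-\|r(x^{n+1})\|^2_{(w^n)}\ge C|x^n-x^{n+1}|^2.$$
*USCC-2* requires a constant $\hat C>0$ such that every iterate $x=x^n$ satisfies
$$\|r(x)\|_p^2-\|r(x^*)\|_p^2\ge\hat C|x-x^*|^2.\tag{4}$$

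Put $\sigma(w)=\sum_iw_i^{-\gamma}$. Hölder's inequality gives
$$\|r\|_p\le H_w(r):=\sigma(w)^{1/(2\gamma)}\|r\|_{(w)}.\tag{5}$$
The norm $H_w$ is unchanged when $w$ is multiplied by a positive number. If $x^w$ solves (2), then
$$\|r(x^w)\|_p\le H_w(r(x^w))\le H_w(r(x^*)).\tag{6}$$
Thus a solve is useful whenever (5) is nearly tight at the unknown optimal residual.

### 2.2 Auxiliary Functions and the Random-Weight Algorithm

For $0<u\le1$ define
$$\xi(u)=u\Big(1+\frac{1-u}\gamma\Big)^{\gamma},\qquad\kappa(u)=\xi(u)^{-1/(2\gamma)},\qquad\mu(u)=(1-s)s^\gamma\,\xi(u).$$
The function $\xi$ increases strictly to $\xi(1)=1$. The quotient $\xi(u)/u$ decreases and lies in $[1,e]$. Hence
$$\kappa(u')\le\kappa(u)\le(u'/u)^{1/2}\kappa(u')\qquad\text{for }u\le u'.\tag{7}$$
With $u_N=1-N^{-1/m}$ we have
$$K_p(m,N)=\kappa(u_N),\qquad mu_N\ge\tfrac12\min(m,\ln N).\tag{8}$$
Applying (F2) with $a=\gamma+1$ and $z=u/(\gamma+1)$ gives, for $u<1$,
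$$\sum_{j\ge0}b_j\,\mu(u)^j=\frac1{1-u},\qquad b_j=\frac{\Gamma(1+(\gamma+1)j)}{j!\,\Gamma(1+\gamma j)}.\tag{9}$$

Let $P_s$ be the positive stable law of (F1), and set
$$\nu_u(dw)=(1-u)\exp\big(\mu(u)w^{-\gamma}\big)\,P_s(dw).$$
Lemma 3.1 below shows that $\nu_u$ is a probability measure.

> **Algorithm 1: Least squares with stable weights.**
> Input: an instance, a budget $N$ and a tolerance $\tau\in(0,1/2)$.
> 1. Set $u=(1-\tau/2)u_N$.
> 2. Draw $w^1,\dots,w^N\in(0,\infty)^m$ with independent entries of law $\nu_u$.
> 3. For each $j$, take any global minimizer $x^j$ of $\|r(x)\|_{(w^j)}$.
>
> Output: a point $\hat x$ among $x^1,\dots,x^N$ with the smallest $\ell_p$-residual.

**Remark 2.3.** For $p=1$, $P_s$ is the law of $1/(2g^2)$ with $g$ standard Gaussian, and the tilt only rescales it. Since scaling does not affect (2), one may take $w_i=g_i^{-2}$ for every $N$ and $\tau$.

## 3 Analysis of the Random-Weight Algorithm

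### 3.1 Preliminary Results

For $t\ge0$ put $q=t^s$ and $Q_t(dw)=e^{q-tw}P_s(dw)$. By (F1) this is a probability measure.

**Lemma 3.1.** *The measure $\nu_u$ has total mass one. Under $Q_t$, the variable $tw$ has mean $sq$ and variance $s(1-s)q$. The function $V(q)=\mathbb E_{Q_t}w^{-\gamma}$ is continuous, and*
$$\max(\gamma+1,\ s^{-\gamma}q)\le V(q)\le s^{-\gamma}(q+\gamma+1),\qquad \operatorname{Var}_{Q_t}(w^{-\gamma})\le C(1+q),$$
*where $C$ depends only on $p$.*

Proof: The Laplace transform of $Q_t$ is $v\mapsto\exp(q-(t+v)^s)$. Differentiating its logarithm gives the claims about $tw$, which are trivial for $t=0$.

Let $\mathcal E$ be a standard exponential variable and put $Y=(q+\mathcal E)^{1/s}-q^{1/s}$. The Laplace transform at $v$ equals $\mathbb P(Y>v)$. From $w^{-a}=\Gamma(a)^{-1}\int_0^\infty v^{a-1}e^{-vw}\,dv$ we obtain
$$\mathbb E_{Q_t}w^{-a}=\frac{\mathbb EY^a}{\Gamma(1+a)}\qquad(a>0).\tag{10}$$
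For $t=0$ this gives $\int w^{-\gamma j}\,dP_s=j!\,b_j$. Expanding the exponential in $\nu_u$ and using (9) shows that its mass is one.

By (10), $V$ is continuous and nondecreasing, with $V(0)=\gamma+1$. Since $1/s-1=1/\gamma$, the mean value theorem gives
$$s^{-1}\mathcal E\,q^{1/\gamma}\le Y\le s^{-1}\mathcal E\,(q+\mathcal E)^{1/\gamma}.$$
Taking $a=\gamma$ in (10) yields the remaining bounds on $V$. Taking $a=2\gamma$ yields
$$\mathbb E_{Q_t}w^{-2\gamma}\le s^{-2\gamma}\big(q^2+2(2\gamma+1)q+(2\gamma+1)(2\gamma+2)\big).$$
Subtracting $V(q)^2\ge s^{-2\gamma}q^2$ bounds the variance. ∎

The next estimate holds uniformly over all residual vectors.

**Lemma 3.2.** *Let $\delta>0$ and $0<u\le1-\delta$. Let $r\in\mathbb R^m\setminus\{0\}$, and let $w$ have law $\nu_u^{\otimes m}$. Then, with $C=C(p,\delta)$,*
$$\mathbb P\Big(H_w(r)\le\Big(1+\frac C{\sqrt{mu}}\Big)\kappa(u)\|r\|_p\Big)\ge\frac12(1-u)^me^{-C\sqrt{mu}}.$$

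Proof: Write $\mu=\mu(u)$ and $\xi=\xi(u)$. The event does not change when $r$ is rescaled. We choose the scale so that $L=\|r\|_p^p$ satisfies
$$\mu\sum_iV(|r_i|^p)=(1-s)L.\tag{11}$$
By Lemma 3.1 the left side lies between $\mu(\gamma+1)m$ and $\xi(1-s)\big(L+(\gamma+1)m\big)$. As $\xi<1$, the intermediate value theorem provides such a scale. The same bounds give
$$(\gamma+1)^2\mu m\le L\le\frac{(\gamma+1)\xi m}{1-\xi}.$$
Hence $L/(mu)$ lies between two positive constants depending only on $p$ and $\delta$.

Let $Q=\bigotimes_iQ_{r_i^2}$, $Y_1=\|r\|_{(w)}^2$ and $Y_2=\mu\sigma(w)$. By Lemma 3.1 and (11), the means of $Y_1$ and $Y_2$ under $Q$ are $sL$ and $(1-s)L$. Their variances are at most $L$ and $C\mu^2(m+L)\le2CL$. By Chebyshev's inequality there is $C_1=C_1(p)$ such that the event
$$\Omega=\Big\{\Big|\frac{Y_1}{sL}-1\Big|\le\frac{C_1}{\sqrt L},\quad\Big|\frac{Y_2}{(1-s)L}-1\Big|\le\frac{C_1}{\sqrt L}\Big\}$$
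has $Q(\Omega)\ge1/2$.

Since $L^{\gamma+1}=\|r\|_p^{2\gamma}$ and $\gamma+1\le2\gamma$, on $\Omega$ we have
$$H_w(r)^{2\gamma}=\frac{Y_2Y_1^\gamma}{\mu}\le\frac1\xi\Big(1+\frac{C_1}{\sqrt L}\Big)^{2\gamma}\|r\|_p^{2\gamma}.$$
So $\Omega$ is contained in the event of the lemma. Also, on $\Omega$,
$$\frac{d\nu_u^{\otimes m}}{dQ}=(1-u)^me^{Y_1+Y_2-L}\ge(1-u)^me^{-C_1\sqrt L}.$$
Integrating over $\Omega$ proves the claim. ∎

### 3.2 Approximation Ratio of Algorithm 1

**Theorem 3.3.** *For $\tau\in(0,1/2)$ there is $n_0=n_0(p,\tau)$ with the following property. If $m,N\ge n_0$, then for every $k$ and every instance, Algorithm 1 satisfies*
$$\|r(\hat x)\|_p\le(1+\tau)K_p(m,N)\,\|r(x^*)\|_p$$
*with probability at least $1-\tau$.*

Proof: If $r(x^*)=0$, every solve returns a zero of $r$. Otherwise apply Lemma 3.2 to $r(x^*)$ with $\delta=\tau/2$.

By (7), $\kappa(u)\le(1+\tau/2)K_p(m,N)$. By (8), $mu$ is large when $n_0$ is large. In view of (6), the asserted bound therefore holds as soon as one of the $N$ weight vectors lies in the event of Lemma 3.2. Moreover,
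$$N(1-u)^m=\Big(\frac{1-u}{1-u_N}\Big)^m\ge\Big(1+\frac{\tau u_N}2\Big)^m\ge e^{\tau mu_N/4}.$$
By independence, the probability that no weight vector lies in this event is at most
$$\exp\Big(-\tfrac12\exp\big(\tau mu_N/4-C\sqrt{mu_N}\big)\Big).$$
By (8), this is at most $\tau$ for large $n_0$. ∎

## 4 A Matching Lower Bound for All Reweighting Schemes

We first find a random residual that no fixed weight vector is likely to favor. We then plant it in a smooth map in such a way that the other weight vectors reveal nothing about it.

### 4.1 A Least Favorable Residual

Fix $0<u<1$ and write $\mu=\mu(u)$. By (9), we may draw an integer $J\ge0$ with $\mathbb P(J=j)=(1-u)b_j\mu^j$. Set $R_1=0$ if $J=0$. Given $J=j\ge1$, choose $R_1>0$ so that $R_1^p$ has the Gamma law with shape $(\gamma+1)j$ and scale one. Let $R=(R_1,\dots,R_m)$ consist of independent copies.

**Lemma 4.1.** *For every $w\in(0,\infty)^m$ and $L>0$,*
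$$\mathbb P\big(\|R\|_p^p\ge L\ \text{ and }\ H_w(R)\le\kappa(u)L^{1/p}\big)\le(1-u)^m.$$
*Moreover, $\mathbb P(R_1=0)=1-u$ and $\mathbb ER_1^p\ge u$. If $u\le1-\delta$, then $\mathbb ER_1^{2p}\le C(p,\delta)\,u$.*

Proof: For $j\ge1$, the substitution $q=t^s$ gives
$$\mathbb E\big[e^{R_1^p-w_1R_1^2}\mid J=j\big]=\int_0^\infty\frac{q^{(\gamma+1)j-1}e^{-w_1q^{1/s}}}{\Gamma((\gamma+1)j)}\,dq=\frac{s\,\Gamma(\gamma j)\,w_1^{-\gamma j}}{\Gamma((\gamma+1)j)}=\frac{w_1^{-\gamma j}}{j!\,b_j}.$$
The last expression is also correct for $j=0$. Summing over $j$ and using independence,
$$\mathbb E\exp\big(\|R\|_p^p-\|R\|_{(w)}^2\big)=(1-u)^me^{\mu\sigma(w)}.\tag{12}$$

Rescale $w$ so that $\mu\sigma(w)=(1-s)L$. Then $H_w(R)\le\kappa(u)L^{1/p}$ is equivalent to $\|R\|_{(w)}^2\le sL$. On the event in question, the exponent on the left of (12) is thus at least $(1-s)L=\mu\sigma(w)$. Markov's inequality proves the first claim.

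Since $b_0=1$, we have $\mathbb P(R_1=0)=1-u$ and $\mathbb ER_1^p=(\gamma+1)\mathbb EJ\ge u$. Finally, for $u\le1-\delta$,
$$\mathbb ER_1^{2p}\le C\,\mathbb EJ^2\le C\mu(u)\sum_{j\ge1}j^2b_j\,\mu(1-\delta)^{j-1}.$$
Here $\mu(1-\delta)$ lies strictly inside the disc of convergence of (9), and $\mu(u)\le eu$. ∎

### 4.2 Construction of the Maps

Fix $0<\delta\le1/100$ and put $\eta=\delta^3/40$. By (F3) there is $c_1\in(0,\delta)$ such that $k=\lfloor c_1m\rfloor$ has the following property. For every set $Z$ of at least $\delta m$ coordinates there is a linear map $G:\mathbb R^k\to\mathbb R^m$, with values supported in $Z$, such that
$$|x|\le\|Gx\|_p\le(1+\delta)|x|.\tag{13}$$
We assume that $m$ is large enough for $k\ge2$.

Let $f(t)=e^{-1/t}$ for $t>0$ and $f(t)=0$ otherwise. Define
$$\big(\chi_0(t),\chi_1(t)\big)=\frac{\big(f(1-t),\ f(t-\frac12)\big)}{\big(f(1-t)^p+f(t-\frac12)^p\big)^{1/p}}.$$
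These functions and their $p$-th powers are smooth, and $\chi_0^p+\chi_1^p=1$. The pair equals $(1,0)$ for $t\le1/2$ and $(0,1)$ for $t\ge1$. Let $e_1$ be the first coordinate vector, and let $\Sigma=\{v\in[0,\infty)^m:\|v\|_p=1\}$.

**Lemma 4.2.** *There is a smooth map $v:\mathbb R^k\to\Sigma$ with $v(0)=m^{-1/p}(1,\dots,1)$ and $\|Dv\|_{\ell_2\to\ell_p}\le C(p,\delta)$ that has the following property. For every $\bar x\in\mathbb R^k$ and every $w$ with $\sigma(w)=1$, some point $x'$ satisfies*
$$|x'-\bar x|\le\eta,\qquad\|v(x')\|_{(w)}^2\le1+\eta.$$

Proof: Put $B=\lceil4m/\eta\rceil$. Let $T\subset\Sigma$ consist of the vectors $\zeta$ with $\zeta_i^p=n_i/\sum_jn_j$, where the $n_i$ are nonnegative integers and $1\le\sum_jn_j\le B$. Then $|T|\le2^{B+m}$.

Given $w$ with $\sigma(w)=1$, choose $n_i=\lfloor Bw_i^{-\gamma}\rfloor$. Then $\sum_jn_j\ge B-m$, so $\zeta_i^p\le w_i^{-\gamma}/(1-\eta/4)$. Since $2\gamma/p=\gamma+1$,
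$$\|\zeta\|_{(w)}^2\le(1-\eta/4)^{-2/p}\sum_iw_i^{-\gamma}\le1+\eta.$$

Take a maximal $(\eta/2)$-separated set $X\subset\mathbb R^k$, and put $d_0=(\eta/40)|T|^{-1/k}$. By comparison of volumes, the ball of radius $\eta/8$ around each point of $X$ contains $|T|$ points that are $3d_0$-separated. Label these points by the elements of $T$, and call the closed balls of radius $d_0$ around them *cells*. The cells form a locally finite disjoint family.

Outside the cells put $v=e_1$. On the cell with center $z$ and label $\zeta$ put
$$v_i(x)=\big(\chi_0(t)^p\zeta_i^p+\chi_1(t)^p(e_1)_i\big)^{1/p},\qquad t=|x-z|/d_0.$$
Each coordinate is $\chi_0\zeta_i$, or $\chi_1$, or the $p$-th root of a positive smooth function. Hence $v$ is smooth, and it takes values in $\Sigma$.

By the triangle inequality in $\ell_p^2$, an increment of $v$ within a cell has $\ell_p$-norm at most that of the corresponding increment of $(\chi_0,\chi_1)$. Thus $\|Dv\|\le C/d_0$. This is bounded in terms of $p$ and $\delta$, because $(B+m)/k$ is.

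Every $\bar x$ is within distance $\eta$ of a cell center with any prescribed label, and $v$ equals the label at that center. Finally, $m^{-1/p}(1,\dots,1)\in T$, so a translation of the whole arrangement gives the required value at $0$. ∎

Put $\rho(x)=\sqrt{1+|x|^2}$. Our *reference residual* is
$$r^0(x)=\rho(x)v(x).$$

We now plant a minimizer. Let $x^*\in\mathbb R^k$ be a unit vector. Let $r^*\in[0,\infty)^m$ satisfy $\lambda:=\|r^*\|_p<1$ and vanish on a set $Z\subset\{2,\dots,m\}$ with $|Z|\ge\delta m$. Take $G$ as in (13).

Choose smooth even functions $\varphi,\psi:\mathbb R\to[0,1]$ as follows: $\varphi(t)=0$ for $|t|\le\delta$ and $\varphi(t)=1$ for $|t|\ge2\delta$, while $\psi(t)=0$ for $|t|\le2\delta$ and $\psi(t)=1$ for $|t|\ge3\delta$. Set
$$\theta(x)=\frac{\langle x,x^*\rangle}{\rho(x)},\qquad \Delta(x)=\big(\rho(x)^2-2\langle x,x^*\rangle\psi(\theta(x))\big)^{1/2}.$$
Obtain $v^*$ from $v$ by resetting it to $e_1$ on every cell that meets the ball $\{|x-x^*|\le1/4\}$. The *planted instance* has $y=0$ and $A=r$, where
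$$\begin{aligned}r(x)&=\varphi(\theta(x))\,r^*+h(x),\\ h(x)&=\chi_0(4|x-x^*|)\,G(x-x^*)+\chi_1(4|x-x^*|)\,\Delta(x)\,v^*(x).\end{aligned}$$

On the ball $\{|x-x^*|\le1/2\}$ we have $\theta\ge1/4>3\delta$. Outside this ball, $h=\Delta v$. Consequently
$$r=\begin{cases}r^0&\text{on }U_0=\{|\theta|<\delta\},\\ r^0+\varphi(\theta)r^*&\text{on }U_1=\{\delta\le|\theta|\le2\delta\},\\ r^*+h&\text{on }U_2=\{|\theta|>2\delta\}.\end{cases}\tag{14}$$
Negative entries of $h$ occur only in $Z$, so $r_i^*h_i(x)\ge0$ for all $i$ and $x$.

**Lemma 4.3.** *The planted map is smooth, $r(x^*)=r^*$, and $\|Dr(x)\|_{\ell_2\to\ell_p}\le C(p,\delta)(1+|x|)$. For an absolute constant $C_0$ and all $\delta<1/C_0$, the BCC holds on $\mathbb R^k$ with*
$$\alpha=(1-C_0\delta)(1-\lambda),\qquad\beta=(1+C_0\delta)(1+\lambda).$$
*Moreover, (4) then holds for every $x$ with $\hat C=\alpha^2$, so $x^*$ is the unique minimizer of (1).*

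Proof: Note that $|x-x^*|^2=\rho^2-2\langle x,x^*\rangle$. Where $|\theta|\ge3\delta$, we have $\Delta=|x-x^*|$. Where $|\theta|\le3\delta$, both $\Delta^2$ and $|x-x^*|^2$ lie between $(1-6\delta)\rho^2$ and $(1+6\delta)\rho^2$. Thus $\Delta=(1+O(\delta))|x-x^*|$, and $\Delta$ is smooth away from $x^*$.

Near $x^*$ the map equals $r^*+G(x-x^*)$, so it is smooth everywhere. The derivative bound follows from Lemma 4.2, (13), and the bounds $|\nabla\theta|\le2$, $|\nabla\Delta|\le C$ and $\Delta\le2(1+|x|)$.

Where $\chi_0(4|x-x^*|)\ne0$, we have $v^*=e_1$ and $\Delta=|x-x^*|$. There the two terms of $h$ have disjoint supports. Hence, everywhere,
$$\Delta\le\|h\|_p\le(1+\delta)\Delta.\tag{15}$$

On $U_2$, (15) gives the BCC. Since $r_i^*h_i\ge0$, we also have $\|r\|_p^p\ge\lambda^p+\|h\|_p^p$ there. As $p\le2$, this implies $\|r\|_p^2\ge\lambda^2+\|h\|_p^2$, which gives (4).

On $U_0\cup U_1$ we have $|x-x^*|=(1+O(\delta))\rho$. The vector $r-r^*=\rho v-(1-\varphi(\theta))r^*$ has $\ell_p$-norm between $(1-\lambda)\rho$ and $(1+\lambda)\rho$. Also $\|r\|_p^2-\lambda^2\ge\rho^2-\lambda^2\ge(1-\lambda)^2\rho^2$. These bounds give the BCC and (4) on this set. ∎

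**Lemma 4.4.** *Suppose that a solve $(w,\omega,z)$ satisfies*
$$H_w(r^*)\ge1+\delta,\qquad|\langle z,x^*\rangle|\le\eta|z|.$$
*Then it returns the same answer for $r$ as for $r^0$.*

Proof: Scale $(w,\omega)$ so that $\sigma(w)=1$. Then $\|\cdot\|_{(w)}=H_w\ge\|\cdot\|_p$ by (5). Let $F$ and $F^0$ be the objectives of the solve for $r$ and $r^0$. Put $\bar x=\omega z/(1+\omega)$, $\bar\rho=\rho(\bar x)$ and $d=|x-\bar x|$. Completing the square gives
$$\Phi(x):=\rho(x)^2+\omega|x-z|^2=\Phi(\bar x)+(1+\omega)d^2.$$

By assumption, $|\langle x,x^*\rangle|\le d+\eta\bar\rho$. If $x\notin U_0$, then also $|\langle x,x^*\rangle|\ge\delta\rho(x)\ge\delta(\bar\rho-d)$. Therefore
$$d\ge\delta\bar\rho/2\qquad\text{for }x\notin U_0.\tag{16}$$
In particular, the point $x'$ of Lemma 4.2 lies in $U_0$. It satisfies
$$F(x')=F^0(x')\le\Phi(x')+\eta\rho(x')^2\le\Phi(\bar x)+2\eta(1+\omega)\bar\rho^2.\tag{17}$$

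We have $F^0\ge\Phi$ everywhere, and $F\ge F^0$ on $U_1$ by (14). On $U_2$, the inequalities $r_i^*h_i\ge0$ and (15) give
$$\|r(x)\|_{(w)}^2\ge\|r^*\|_{(w)}^2+\|h(x)\|_{(w)}^2\ge1+\delta+\rho(x)^2-2|\langle x,x^*\rangle|.\tag{18}$$
Hence, on $U_2$,
$$F(x)\ge\Phi(\bar x)+\omega d^2+(d-1)^2+\delta-2\eta\bar\rho.$$
Now $(d-1)^2+\delta\ge\delta d^2/(1+\delta)\ge\delta d^2/2$. Together with (16), this shows that every $x\notin U_0$ satisfies
$$\min\{F(x),F^0(x)\}\ge\Phi(\bar x)+\frac\delta2(1+\omega)d^2-2\eta\bar\rho\ge\Phi(\bar x)+\Big(\frac{\delta^3}8-2\eta\Big)(1+\omega)\bar\rho^2.$$
Since $\delta^3/8=5\eta$, this exceeds the bound in (17). All minimizers of $F$ and $F^0$ therefore lie in the open set $U_0$, on which $r=r^0$. ∎

### 4.3 The Lower Bound

**Theorem 4.5.** *For $\tau\in(0,1/2)$ there are positive constants $n_0,c_1,c_2,C$, depending only on $p$ and $\tau$, with the following property. Let $m,N\ge n_0$, suppose that $K=K_p(m,N)\ge1+\tau$, and put $k=\lfloor c_1m\rfloor<m$. Then there is a probability distribution on instances with $A\in C^\infty(\mathbb R^k,\mathbb R^m)$ such that:*

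*(i) Every instance satisfies $\|DA(x)\|_{\ell_2\to\ell_p}\le C(1+|x|)$. It satisfies the BCC on all of $\mathbb R^k$ with*
$$\alpha=(1-\tau)(1-1/K),\qquad\beta=(1+\tau)(1+1/K),$$
*and it satisfies (4) for every $x$ with $\hat C=\alpha^2$.*

*(ii) Consider any reweighting scheme that makes at most $N$ solves, at most $e^{c_2m}$ of them proximal, and at most $e^{c_2m}$ evaluations. With probability at least $1-\tau$, its output satisfies*
$$\|r(\hat x)\|_p\ge(1-\tau)K\,\|r(x^*)\|_p>0.$$

Proof: Since $K\ge1+\tau$, we have $u_N\le\kappa^{-1}(1+\tau)<1$. We choose $\delta=\delta(p,\tau)$ small, in particular so that $u:=(1+\delta)u_N\le1-2\delta$.

Let $R$ be the random vector of Section 4.1 for this $u$, and put $L=\mathbb E\|R\|_p^p/(1+\delta)$. Consider the event that
$$L\le\|R\|_p^p\le(1+\delta)^2L\quad\text{and}\quad\text{at least }\delta m\text{ of }R_2,\dots,R_m\text{ vanish}.$$
By Lemma 4.1, the variance of $\|R\|_p^p$ is at most $C/(mu)$ times its squared mean, and each coordinate vanishes with probability at least $2\delta$. By (8) and Chebyshev's inequality, the event has probability at least $1/2$ when $n_0$ is large.

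Condition on this event and set
$$r^*=\frac{(1+\delta)R}{\kappa(u)L^{1/p}}.$$
By (7), $\kappa(u)\ge K/(1+\delta)$, so
$$0<\lambda=\|r^*\|_p\le(1+\delta)^4/K.\tag{19}$$
For every fixed $w$, Lemma 4.1 and the inequality $1-u\le(1-u_N)(1-\delta u_N)$ give
$$\mathbb P\big(H_w(r^*)\le1+\delta\big)\le2(1-u)^m\le\frac2N\,e^{-\delta mu_N}.\tag{20}$$

For small $\delta$, (19) and $K\ge1+\tau$ ensure that $\lambda<1$. Draw $x^*$ uniformly from the unit sphere, independently of $r^*$, and form the planted instance. Part (i) follows from Lemma 4.3 and (19), provided $\delta$ is small enough in terms of $\tau$.

For (ii), fix the random seed of the scheme and run it on the reference instance $(r^0,0)$. This run does not depend on $(x^*,r^*)$. It produces at most $N$ weight vectors. It also produces at most $2e^{c_2m}+1$ points that serve as proximal centers, evaluation points or the output.

By (20) and (F4), except with probability
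$$2e^{-\delta mu_N}+2(2e^{c_2m}+1)e^{-\eta^2k/2},$$
all these weights satisfy $H_w(r^*)\ge1+\delta$ and all these points $z$ satisfy $|\langle z,x^*\rangle|\le\eta|z|$. With $c_2=\eta^2c_1/4$ and $n_0$ large, the exceptional probability is at most $\tau$.

Outside the exceptional event, Lemma 4.4 applies to every solve, and every evaluation point lies in $U_0$. By induction over the queries, the run on the planted instance coincides with the reference run. Its output lies in $U_0$, so $\|r(\hat x)\|_p=\rho(\hat x)\ge1$. Together with (19), this proves (ii) once $(1+\delta)^{-4}\ge1-\tau$. ∎

**Remark 4.6.**

1. If $K<1+\tau$, the lower bound $(1-\tau)K$ is trivial. Theorems 3.3 and 4.5 therefore determine the optimal ratio up to a factor $1+o(1)$ whenever $\min(m,N)\to\infty$, whatever the relative size of $m$ and $N$.
2. If $\ln N=o(m)$, then $K\to\infty$. The distortion is then arbitrarily close to one, and all $N$ solves may be proximal.
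3. Some limit on evaluations is necessary, since an exhaustive search would locate $x^*$ without any solve.
4. As in [18], the BCC compares each point with $x^*$ only. The theorem makes no claim about maps that nearly preserve all pairwise distances, or about special families such as phase retrieval maps.

## 5 Examples for NR-IRLS

Theorem 4.5 does not address USCC-1, which depends on the iterates of a particular method. The following two examples satisfy it.

### 5.1 A Simple Example with $k=1$ and $m=2$

Let $f_\epsilon(x)=\sum_i(r_i(x)^2+\epsilon^2)^{p/2}$. Part (ii) of the convergence theorem in Section 3.2 of the arXiv version of [18] assumes the BCC on a ball, USCC-1, $\epsilon=\lim\epsilon_n>0$, and uniqueness of the global minimizer of $f_\epsilon$. It asserts that NR-IRLS converges to that minimizer. This fails for the test problem of [18, Section 5.1] when $p=1$.

Take $A(x)=(x,x^2)$, $y=(0,0.9)$, $x_0=1$ and $\tilde\epsilon\le0.02$. Here we write the iteration index as a subscript, and we always select the positive minimizer. If the current weights satisfy $w_1\le w_2$, then
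$$\|r(x)\|_{(w)}^2=\text{const}+w_2(x^2-x_{n+1}^2)^2,\qquad x_{n+1}^2=0.9-\frac{w_1}{2w_2}\in[0.4,\,0.9).$$
For such an iterate, $d_{n+1}:=0.9-x_{n+1}^2\le0.5<x_{n+1}$. The next weights therefore again satisfy $w_1\le w_2$. By induction, $x_n\in[\sqrt{0.4},\sqrt{0.9}]$ for all $n\ge1$.

Put $a_n=\max(d_n,\tilde\epsilon)$. Then $\tilde\epsilon\le\epsilon_n\le a_n\le0.5$ for $n\ge1$. Since $x_n^2+d_n^2\ge0.65$,
$$d_{n+1}=\frac12\sqrt{\frac{d_n^2+\epsilon_n^2}{x_n^2+\epsilon_n^2}}\le\frac12\sqrt{\frac{d_n^2+a_n^2}{x_n^2+a_n^2}}\le\frac{a_n}{\sqrt{1.3}}.$$
Thus $\epsilon_n=\tilde\epsilon$ for all large $n$. The BCC holds on every bounded set with $\alpha=1$. USCC-1 holds with $C=1$, because $w_2\ge1$ and $x_n+x_{n+1}\ge1$.

For $x^2\ge0.2$ we have
$$f_{\tilde\epsilon}(x)\ge|x|+|x^2-0.9|\ge\sqrt{0.9}>0.94\ge f_{\tilde\epsilon}(0).$$
For $x^2\le0.2$, the derivative of $f_{\tilde\epsilon}$ with respect to $x^2$ is at least $\frac12(0.2+\tilde\epsilon^2)^{-1/2}-1>0$. So the unique global minimizer is $0$, while all iterates stay above $0.63$.

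### 5.2 A High-Dimensional Example

**Proposition 5.1.** *For $\tau\in(0,1/2)$ and all sufficiently large $m$, there is a smooth instance that satisfies USCC-1, USCC-2 and the BCC on $\mathbb R^k$ with $\alpha=1-\tau$ and $\beta=1+\tau$, and on which NR-IRLS satisfies*
$$\|r(x^n)\|_p\ge(1-\tau)\,m^{1/p-1/2}\,\|r(x^*)\|_p>0\qquad\text{for all }n\ge1.$$
*The same bound holds for the convexified variant started at the least squares minimizer.*

Proof: Use the planted instance with $\delta$ small, any unit vector $x^*$, and $r^*=(1+\delta)m^{1/2-1/p}e_1$. Since $\lambda\to0$ as $m\to\infty$, Lemma 4.3 gives the BCC and USCC-2.

Let $w$ be the constant weight vector with $\sigma(w)=1$. Then $H_w(r^*)=1+\delta$ and $\|r(0)\|_{(w)}=1$. On $U_0\cup U_1$ we have $\|r(x)\|_{(w)}^2\ge1+|x|^2$. On $U_2$, (18) gives $\|r(x)\|_{(w)}^2\ge1+\delta+(|x|-1)^2$. Hence
$$\|r(x)\|_{(w)}^2\ge\|r(0)\|_{(w)}^2+\frac\delta2|x|^2\qquad\text{for all }x.$$
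This shows that $x^1=0$, and it gives USCC-1 at $n=0$.

The entries of $r(0)$ are equal, so the next weights are again constant. By induction all later iterates are $0$, with or without a proximal term centered at $0$. USCC-1 is then trivial for $n\ge1$. Finally, $\|r(0)\|_p/\|r^*\|_p=m^{1/p-1/2}/(1+\delta)$. ∎

On this instance NR-IRLS never improves on its first step. By Theorem 3.3, for $1\ll\ln N\ll m$, Algorithm 1 finds with high probability a residual that is smaller by a factor of order at least $(\ln N)^{1/p-1/2}$.

## 6 Appendix: Classical Results Used

**(F1)** [10, Section XIII.6] For $0<s<1$ there is a probability measure $P_s$ on $(0,\infty)$ with $\int e^{-tw}P_s(dw)=e^{-t^s}$ for all $t\ge0$.

**(F2)** [12, Section 5.4] For real $a>1$ and $0\le z<1/a$,
$$\sum_{j\ge0}\binom{aj}{j}\big(z(1-z)^{a-1}\big)^j=\frac1{1-az}.$$
The power series $\sum_j\binom{aj}jt^j$ has radius of convergence $(a-1)^{a-1}/a^a$.

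**(F3)** [11] For every $\delta>0$ there is $c>0$ such that, for $1\le p\le2$ and $k\le cn$, some linear map $G:\mathbb R^k\to\mathbb R^n$ satisfies $|x|\le\|Gx\|_p\le(1+\delta)|x|$ for all $x$.

**(F4)** [2, Lemma 2.2] If $x^*$ is uniform on the unit sphere of $\mathbb R^k$, then $\mathbb P(|\langle z,x^*\rangle|>\eta|z|)\le2e^{-\eta^2k/2}$ for all $z\in\mathbb R^k$ and $0<\eta<1$.
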